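# Factor two is optimal for degree constrained covering of even signed parsimonious functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Teo approximate metric cut covering problems with even requirements and prescribed degrees by doubling a solution of the halved problem. Combined with Jain's theorem, their method loses a factor 2. For the traveling salesman problem this factor can be reduced below 3/2, and we ask whether it can be reduced in general.

We show that every ratio $2-\varepsilon$ is NP-hard when the parsimonious requirement function may take negative values on cuts that carry no constraint. This holds even if all positive requirements equal 2 and the metric comes from a graph with no $K_4$ minor. For nonnegative parsimonious functions we prove the weaker statement that the integrality gap is exactly 2.

The hard instances ask for a cheapest multigraph with even degrees that connects the classes of a given partition of $n$ points. For this problem we also determine the lower order term. The ratio $2-n^{-\alpha/\log\log n}$ is attainable in quasi-polynomial time for every $\alpha>0$. The ratio $2-n^{-o(1/\log\log n)}$ is not, unless NP has subexponential algorithms.

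## 1 Introduction

Let $E$ be the edge set of the complete graph on $V$. Throughout, the costs $c_e$ are nonnegative and satisfy the triangle inequality. For a set function $f$ and a set $D\subseteq V$, the cut covering problem is

$$
\begin{aligned}
IZ_f(D)=\text{minimize }\ &\sum_{e\in E}c_ex_e\\
\text{subject to }\ &x(\delta(v))=f(v), && v\in D,\\
&x(\delta(S))\ge f(S), && S\subseteq V,\\
&x_e\in\mathbb Z_+, && e\in E.
\end{aligned}
$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$. We write $IP_f(D)$ for the feasible set and $Z_f(D)$ for the value of the LP relaxation.

Goemans and Bertsimas [7] discovered that $Z_f(V)=Z_f(\emptyset)$ for survivable network design. Bertsimas and Teo [2] extended this *parsimonious property* to a class of functions that they also called parsimonious. They then used it to bound the integer program with all degrees prescribed.

**Theorem 1 [Bertsimas and Teo [2, Theorem 15]]** *Let $f:2^V\to\mathbb Z_+$ be parsimonious, with even positive values $p_1<\dots<p_r$, and put $p_0=0$. Then*

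$$IZ_f(V)\le 2\Big(\sum_{i=1}^r\frac{p_i-p_{i-1}}{p_i}\Big)Z_f(V).$$

Their proof covers $f/2$, doubles every edge, and takes shortcuts. Jain's rounding theorem [10] removes the sum and leaves the factor 2.

For the traveling salesman problem (TSP) this procedure is the double tree heuristic, which is far from optimal. Wolsey [19] proved the bound 3/2 against the same LP, and Karlin, Klein and Oveis Gharan [12] went below 3/2. Doubling has also been beaten for the multi-depot TSP with few depots [5] or with a graphic metric [4]. The hardness bounds that we know for problems of this kind are close to 1; an example is the bound 123/122 for the TSP [13]. So there appeared to be room for a general improvement.

Our results are the following.

1. **The threshold is 2.** For even *signed* parsimonious functions, approximating $IZ_f(V)$ within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$ (Theorem 4). These functions satisfy the four conditions of [2], but may be negative. In the hard instances every positive requirement is 2, and the metric comes from a graph with no $K_4$ minor.

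2. **The degree constraints cause the loss.** All our instances have an explicit integer solution of cost at most 1 once the degree constraints are dropped. It is NP-hard to tell whether the optimum with these constraints is still at most 1 or is at least $2-\varepsilon$. For the TSP, by comparison, they cost at most a factor 4/3 [17].

3. **The lower order term.** The hard instances belong to a generalization of the multi-depot TSP that we call the even connector problem. For this problem we prove matching bounds on how much a quasi-polynomial algorithm can save on the factor 2 (Theorem 8). The lower bound assumes that NP has no subexponential algorithms.

4. **Nonnegative functions.** Bertsimas and Teo assume $f\ge0$. A simple example shows that the factor 2 in Theorem 1 cannot be lowered under this assumption either (Proposition 2). This is a statement about the LP bound. We make no hardness claim for the nonnegative subclass.

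The main difficulty in the reduction is that giving an undirected tour a choice between two routes creates a cycle, which a solution may use on its own. We make these cycles unprofitable by making the two routes almost equivalent. This leaves only a tiny gap, which we then amplify without making any cycle profitable.

Several ingredients are borrowed. The set system in Section 4.2 is the standard one from set cover reductions [6, 16]. Amplifying a gap by substituting a graph for each edge was used for longest paths by Karger, Motwani and Ramkumar [11], and recursive composition also underlies the group Steiner bound of [9]. The algorithm in Section 5 combines greedy contraction in the manner of Zelikovsky [20] with recursive guessing of breakpoints, as in Chekuri and Pál [3].

Section 2 defines the set functions and the even connector problem. Section 3 determines the integrality gap, Section 4 proves the hardness theorem, and Section 5 treats the lower order term.

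## 2 Signed parsimonious set functions

We call $f:2^V\to\mathbb Z$ *signed parsimonious* if it satisfies the following conditions from [2].

**Conditions B:**

1. $f(\emptyset)=0$.
2. Symmetry: $f(S)=f(V\setminus S)$.
3. Node subadditivity: $f(A\cup\{v\})\le f(A)+f(v)$ for $v\notin A$.
4. Quasi-supermodularity (QS): for all $S,T\subseteq V$, at least one of the following holds:

$$f(S)+f(T)\le f(S\cap T)+f(S\cup T),\tag{1}$$

$$f(S)+f(T)\le f(S\setminus T)+f(T\setminus S).\tag{2}$$

If in addition $f\ge0$, then $f$ is *parsimonious*. A function is *even* if all its values are even. A multigraph is *even* if all its degrees are even; it need not be connected.

**Remarks:**

1. A negative requirement imposes no constraint. Negative values are standard in this area because they occur in residual problems [8, 10]. Király's version of the parsimonious property, as stated in [15, Theorem A.2], is also formulated in terms of integer-valued functions of arbitrary sign.

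2. For symmetric $f$, QS is automatic unless $S$ and $T$ *cross*, that is, unless $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. Replacing $S$ or $T$ by its complement exchanges (1) and (2).

### 2.1 The even connector problem

An instance consists of a set $X$ of $n$ points with metric costs and a partition of $X$ into *classes*. A multigraph on $X$ is a *connector* if it becomes connected when each class is contracted to a point. We seek an even connector of minimum cost, and denote this cost by $OPT$.

If all classes are singletons, this is the TSP. If just one class is not a singleton, it is the multi-depot TSP.

To write the problem in the form $IP_f(V)$, give each point a twin at distance 0 in the same class. Let $V$ be the resulting set of $2n$ vertices. Let $r(S)$ be the number of classes that meet both $S$ and $V\setminus S$. Call $S$ *thin* if it has at most one vertex in each class, and *marked* if $S$ or $V\setminus S$ is thin. Put $f(\emptyset)=f(V)=0$, and for all other sets put

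$$
f(S)=\begin{cases}4-2r(S)&\text{if $S$ is marked},\\ 2-2r(S)&\text{otherwise.}\end{cases}\tag{3}
$$

**Proposition 1** *The function (3) is even and signed parsimonious. Its only positive value is 2, and $IZ_f(V)=OPT$.*

**Proof:** Evenness and symmetry are clear. Every class has at least two vertices, so a thin set has $r(S)=|S|$. It follows that $f(S)=2$ for singletons, their complements, and nonempty proper unions of classes. For all other sets, $f(S)\le0$.

Node subadditivity is clear if $A=\emptyset$ or $A\cup\{v\}=V$. Otherwise, since adding $v$ changes $r$ by at most 1, a violation requires that $r$ decreases, that $A\cup\{v\}$ is marked, and that $A$ is not. If $r$ decreases, then $A\cup\{v\}$ contains the whole class of $v$ and is not thin. So its complement is thin and misses that class. Then $V\setminus A$ is thin, and $A$ is marked after all.

For QS, let $S$ and $T$ cross. After taking complements, we may assume that each of them is thin if it is marked. The function $r$ is symmetric and submodular, so

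$$r(S)+r(T)\ge r(S\setminus T)+r(T\setminus S).$$

Subsets of thin sets are thin, so (2) follows.

Identifying twins turns any member of $IP_f(V)$ into an even connector of the same cost. Conversely, take an even connector and join each point to its twin by two edges. Shortcut an Euler tour of each component to a cycle, possibly of length two. All degrees are now 2, and the cost has not increased. Every nonempty proper union of classes is left by a positive even number of edges, so the result is in $IP_f(V)$. $\Box$

**Remark:** The $\{0,2\}$-valued function $\max(f,0)$ defines the same integer program. It satisfies Conditions B, except that QS may fail when exactly one of the two sets has value 0. In particular it has the 2-QS property of [2], since among any three sets two have the same value.

## 3 The integrality gap

The upper bound in this section is the argument of [2] with Jain's theorem inserted. We include it to check that negative values do no harm.

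To *split* two edges $vu$ and $vw$ is to replace them by $uw$, or to delete them both if $u=w$. This preserves even degrees and does not increase the cost.

**Lemma 2** *Let $f$ be even and signed parsimonious. Every even multigraph in $IP_f(\emptyset)$ can be turned into a member of $IP_f(V)$ by splitting.*

**Proof:** Each split reduces the number of edges. So it suffices to find one feasible split when the current multigraph $x$ has a vertex $v$ with $x(\delta(v))>f(v)$. Node subadditivity with $A=V\setminus\{v\}$ gives $f(v)\ge0$, so $v$ has at least two edges.

Fix an edge $vu$. Let $\mathcal T$ be the family of sets $S$ with $u\in S$, $v\notin S$ and $x(\delta(S))=f(S)$. All cut values and requirements are even. Hence splitting $vu$ and $vw$ is feasible unless $w$ lies in a member of $\mathcal T$. If $\mathcal T$ is empty, we are done.

Let $S,T\in\mathcal T$. The edge $vu$ joins $S\cap T$ to $V\setminus(S\cup T)$, so

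$$x(\delta(S\setminus T))+x(\delta(T\setminus S))<x(\delta(S))+x(\delta(T)).$$

This rules out (2). Thus (1) holds, and submodularity of cuts gives $S\cup T\in\mathcal T$.

Let $S$ be the union of all members of $\mathcal T$. If every edge at $v$ ended in $S$, then

$$x(\delta(S\cup\{v\}))=f(S)-x(\delta(v))<f(S)-f(v)\le f(S\cup\{v\}),$$

where the last step is node subadditivity applied to the complement. This contradicts feasibility. So there is an edge $vw$ with $w\notin S$, and it can be split with $vu$. $\Box$

**Theorem 3** *If $f$ is signed parsimonious, then $Z_f(V)=Z_f(\emptyset)$. If $f$ is also even, then $IZ_f(V)\le2Z_f(V)$.*

**Proof:** For the first statement, take a rational optimal solution $x$ for $Z_f(\emptyset)$. Choose a positive integer $M$ such that $Mx$ and $Mf$ have even integer values. Apply Lemma 2 and divide by $M$.

For the second, Jain's theorem [10], applied with enough parallel edges, gives $IZ_h(\emptyset)\le2Z_h(\emptyset)$ for every integer-valued QS function $h$ with $h(\emptyset)=h(V)=0$. Taking $h=f/2$, we get an integer cover of $f/2$ of cost at most $Z_f(\emptyset)$. Double it and apply Lemma 2. $\Box$

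This is a polynomial algorithm whenever $f$ is polynomially bounded and its cut constraints can be separated in polynomial time. For the even connector problem it is enough to double a minimum spanning tree on the classes.

For tightness we use a path between two depots, a familiar defect of multi-depot formulations [14]. The point is that it fits within Conditions B with $f\ge0$.

**Proposition 2** *For every integer $L\ge2$ there is a parsimonious function with values in $\{0,2\}$, on points of a line, such that $Z_f(V)\le1$ and $IZ_f(V)\ge2-2/L$.*

**Proof:** Put one vertex at each of $1/L,\dots,(L-1)/L$, and two vertices at each of 0 and 1. Let $R$ consist of the four end vertices. For $\emptyset\ne S\ne V$, put $f(S)=2$ if $S$ or its complement is a singleton or is disjoint from $R$. All other values are 0.

Symmetry and node subadditivity are immediate. If $S$ and $T$ cross, neither is a singleton or the complement of one. We may therefore assume that each of them is disjoint from $R$ if its value is 2, and then (2) holds.

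The path from 0 to 1, with a double edge between the two vertices at each end, lies in $IP_f(\emptyset)$ and costs 1. By Theorem 3, $Z_f(V)\le1$.

A member of $IP_f(V)$ crosses each of the $L$ gaps an even number of times. If it missed two gaps, the vertices between them would form a violated set. So it costs at least $2(L-1)/L$. $\Box$

## 4 On the approximability of $IP_f(V)$

We now prove the main result.

**Theorem 4** *Fix $\varepsilon\in(0,1)$. For the even signed parsimonious functions (3), it is NP-hard to distinguish*

$$IZ_f(V)\le1\qquad\text{from}\qquad IZ_f(V)\ge2-\varepsilon.$$

*This remains true when the costs are shortest path distances in a weighted graph with no $K_4$ minor, and $IZ_f(\emptyset)\le1$ in both cases.*

### 4.1 Colored networks

A *network* is a series-parallel graph with terminals $s,t$ and colored edges, subject to three rules:

- The colors that occur have positive weights $w(a)$ summing to 1.
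- The length of an edge is the weight of its color.
- Every $s$–$t$ path has length 1.

Paths and cycles in this section are simple. For an edge set $F$, let $\ell(F)$ be its length, and let $\operatorname{cov}(F)$ be the total weight of the colors occurring in it. Its *surplus* is

$$\sigma(F)=2\operatorname{cov}(F)-\ell(F).$$

This measures what $F$ saves over buying one doubled edge for each of its colors. Surplus is subadditive over disjoint edge sets.

A network is *perfect* if some $s$–$t$ path uses every color. For $m,q,\varepsilon\ge0$, a network is *$(m,q,\varepsilon)$-poor* if:

- **(P1)** any two $s$–$t$ paths $P,P'$ have $\operatorname{cov}(P\cup P')\le1-m$;
- **(P2)** every $s$–$t$ path $P$ has $\sigma(P)\le q$;
- **(P3)** every cycle $C$ has $\sigma(C)\le\varepsilon\ell(C)$.

A single edge is both perfect and $(0,1,\varepsilon)$-poor. We will build a network that is perfect on yes-instances, and poor with $q=\varepsilon$ on no-instances. Property (P1) allows this to be done in only $O(\log(1/\varepsilon))$ rounds.

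### 4.2 The basic network

An instance of *label cover* is a bipartite graph without isolated vertices, with vertex set $Y$ and edge set $\Gamma$, together with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:Y\to\Sigma$ satisfies the edge $e=(u,v)$, with $u$ on the left, if $\pi_e(\lambda(u))=\lambda(v)$.

By the PCP theorem [1] and parallel repetition [18], there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases:

- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most $1/8$ of the edges.

Let $U=\Gamma\times\{0,1\}^\Sigma$. For a left vertex $u$, a right vertex $v$ and a label $i$, define

$$U_{u,i}=\{(e,z):e\ni u,\ z_{\pi_e(i)}=1\},\qquad U_{v,i}=\{(e,z):e\ni v,\ z_i=0\}.$$

For every vertex $y$ and label $i$ we have $|U_{y,i}|=\mu_y|U|$, where $\mu_y=\deg(y)/(2|\Gamma|)$. Note that $\sum_y\mu_y=1$. A labeling $\lambda$ *selects* the sets $U_{y,\lambda(y)}$. Put $\beta=1/32$.

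**Lemma 5** *On a yes-instance, some labeling selects a partition of $U$. On a no-instance, the sets selected by any two labelings together miss at least $\beta|U|$ elements.*

**Proof:** If a labeling satisfies $e$, the sets it selects at the two ends of $e$ partition $\{e\}\times\{0,1\}^\Sigma$. This proves the first statement.

Two labelings $\lambda,\lambda'$ give four labelings, by using either one on the left and either one on the right. On a no-instance, at least half the edges are satisfied by none of the four. For such an edge $e=(u,v)$, the sets

$$\{\pi_e(\lambda(u)),\pi_e(\lambda'(u))\}\quad\text{and}\quad\{\lambda(v),\lambda'(v)\}$$

are disjoint. At least $1/16$ of the vectors $z$ are 0 on the first set and 1 on the second. For these vectors, $(e,z)$ is missed. $\Box$

For $0<p<1$ we define a network $B(p)$. Each element of $U$ is a color of weight $p/|U|$. Each $y\in Y$ has a *private* color of weight $(1-p)\mu_y$.

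The *route* for $(y,i)$ is a path with one edge of the private color of $y$ and one edge of each color in $U_{y,i}$. Its length is $\mu_y$. Join the $|\Sigma|$ routes for $y$ in parallel to form the *bundle* of $y$, and join all bundles in series.

The $s$–$t$ paths of $B(p)$ correspond to labelings and have length 1. Every cycle consists of two routes of one bundle.

### 4.3 Amplification of the gap

Given a network $N$, form $B(p)[N]$ by replacing each edge of $B(p)$ with a copy of $N$. In a copy that replaces an edge of color $a$, each color $a'$ becomes the color $(a,a')$, of weight $w(a)w(a')$. We call the colors $(a,\cdot)$ the *block* of $a$. Copies that replace edges of the same color use the same block.

Each copy meets the rest of the graph only at its terminals. Hence an $s$–$t$ path of $B(p)[N]$ arises from one of $B(p)$ by replacing each edge with a path between the terminals of its copy. A cycle either lies within one copy or arises in the same way from a cycle of $B(p)$. In particular, $B(p)[N]$ is a network.

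**Lemma 6** *On a yes-instance, if $N$ is perfect, then so is $B(p)[N]$. On a no-instance, suppose that $N$ is $(m,q,\varepsilon)$-poor and that*

$$p-(1-p)m\le\varepsilon.\tag{4}$$

*Then $B(p)[N]$ is $(m',q',\varepsilon)$-poor, where*

$$m'=(1-p)m+\beta p,\qquad q'=(1-\beta p)q.$$

**Proof:** On a yes-instance, follow a satisfying labeling through $B(p)$, and in each copy follow a path that uses every color of $N$. By Lemma 5, the resulting path uses every color.

Now consider a no-instance.

*(P1)* Take two $s$–$t$ paths. In the block of a private color, they cover only the colors of two $s$–$t$ paths of $N$. So they miss at least a fraction $m$ of these blocks, whose total weight is $1-p$. By Lemma 5, they also entirely miss other blocks of total weight at least $\beta p$.

*(P2)* Take an $s$–$t$ path, and add up its surplus block by block according to how often the underlying path of $B(p)$ uses the color $a$.

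- If $a$ is unused, its block contributes 0.
- If $a$ is used once, its block contributes at most $q\,w(a)$.
- If $a$ is used at least twice, its block contributes at most $2w(a)-2w(a)=0$.

Lemma 5, applied to two equal labelings, shows that the unused colors have weight at least $\beta p$. So the surplus is at most $(1-\beta p)q$.

*(P3)* For a cycle within one copy, surplus and length are scaled by the same factor, and the bound is inherited from $N$.

Any other cycle $C$ follows two routes in the bundle of some $y$, so $\ell(C)=2\mu_y$. By (P1) for $N$, it covers weight at most $(1-p)(1-m)\mu_y$ in the private block. Its remaining edges have length $2p\mu_y$, and cover at most that much weight. Therefore, by (4),

$$\frac{\sigma(C)}{\ell(C)}=\frac{\operatorname{cov}(C)}{\mu_y}-1\le(1-p)(1-m)+2p-1=p-(1-p)m\le\varepsilon.\qquad\Box$$

In the first round, (4) forces $p\le\varepsilon$. But each round increases $m$, which permits a larger $p$ in the next round. This feedback gives geometric growth.

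**Lemma 7** *Let $L\ge128$ be an integer and $\varepsilon=1/L$. From a label cover instance of size $M\ge2$ one can construct, in time $M^{O(\log L)}$, a network that is perfect on a yes-instance and $(0,\varepsilon,\varepsilon)$-poor on a no-instance.*

**Proof:** Let $N_0$ be a single edge, and define

$$p_j=\min\{\beta/4,\ \varepsilon(1+\beta/4)^{j-1}\},\qquad N_j=B(p_j)[N_{j-1}].$$

Since $\varepsilon\le\beta/4$, we have $p_1=\varepsilon$. On a yes-instance every $N_j$ is perfect by Lemma 6.

On a no-instance, we claim that $N_j$ is $(m_j,q_j,\varepsilon)$-poor, where

$$m_j=2(p_{j+1}-\varepsilon),\qquad q_j=\prod_{i=1}^j(1-\beta p_i).$$

This holds for $j=0$. Assume that it holds for $j-1$. Since $p_j\le1/2$,

$$p_j-(1-p_j)m_{j-1}\le p_j-m_{j-1}/2=\varepsilon,$$

so Lemma 6 applies. Since $m_{j-1}\le2p_j\le\beta/2$,

$$(1-p_j)m_{j-1}+\beta p_j\ \ge\ m_{j-1}+\frac{\beta p_j}{2}\ =\ 2\big((1+\beta/4)p_j-\varepsilon\big)\ \ge\ m_j.$$

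This proves the claim.

Put $h_1=\lceil(8/\beta)\ln L\rceil$, $h_2=\lceil(4/\beta^2)\ln L\rceil$ and $h=h_1+h_2$. For $j>h_1$ we have $p_j=\beta/4$. Hence

$$q_h\le(1-\beta^2/4)^{h_2}\le\varepsilon,$$

and $N_h$ is the required network.

Each $B(p_j)$ has $O(M)$ edges and $h=O(\log L)$, so $N_h$ has $M^{O(\log L)}$ edges. Its weights have a common denominator whose bit length is polynomial in $\log M$ and $\log L$. $\Box$

### 4.4 From networks to connectors

**Proposition 3** *Let $L\ge128$ be an integer. From a label cover instance of size $M\ge2$ one can construct, in time $M^{O(\log L)}$, an even connector instance with $OPT\le1$ on a yes-instance and $OPT\ge2-4/L$ on a no-instance. Its metric comes from a graph with no $K_4$ minor, and its function (3) has $IZ_f(\emptyset)\le1$.*

**Proof:** Put $\varepsilon=1/L$. Take the network of Lemma 7, and identify $s$ with $t$ to obtain a graph $G$. A two-terminal series-parallel graph remains series-parallel when the edge $st$ is added. Hence $G$ has no $K_4$ minor.

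Orient the edges of $G$ arbitrarily. Subdivide each edge of color $a$ into $L$ *segments* of length $w(a)/L$, numbered $1,\dots,L$ along the edge. Let $X$ be the vertex set of the subdivided graph, with its shortest path metric. The classes are as follows:

- One class $K_0$ contains all the vertices of $G$.
- For each color $a$ and each $1\le i<L$, the class $K_{a,i}$ contains the $i$-th subdivision vertex of every edge of color $a$.

Choose one subdivided edge of each color. These have total length 1. When the classes are contracted, they form one cycle through $K_0$ for each color, and these cycles visit all classes. Adding double edges between twins gives a member of $IP_f(\emptyset)$. Hence $IZ_f(\emptyset)\le1$.

On a yes-instance, the path that uses every color becomes a cycle of length 1. It is an even connector, so $OPT\le1$.

Now consider a no-instance. Every cycle of $G$ is a cycle or an $s$–$t$ path of the network. Every even subgraph $F$ of $G$ is an edge-disjoint union of cycles. So (P2), (P3) and subadditivity give

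$$\sigma(F)\le\varepsilon\ell(F).\tag{5}$$

Let $H$ be an optimal even connector. By replacing its edges with shortest paths, we may assume that it is a multiset of segments, of total length $OPT$.

Subdivision vertices have even degree in $H$. So along each edge of $G$, the multiplicities of the $L$ segments all have the same parity. Let $F$ be the set of edges of $G$ on which they are odd. The vertices of $G$ also have even degree in $H$, so $F$ is an even subgraph.

For each color $a$, there is at most one index $i$ such that $H$ contains no $i$-th segment of color $a$. Indeed, if $i<i'$ were two such indices, no edge of $H$ would leave $K_{a,i}\cup\dots\cup K_{a,i'-1}$.

If the color $a$ does not occur in $F$, then all its segments have even multiplicity. They therefore contribute at least $2(1-\varepsilon)w(a)$ to the length of $H$. The colors that do occur in $F$ contribute at least $\ell(F)$. Hence

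$$OPT\ge\ell(F)+2(1-\varepsilon)\big(1-\operatorname{cov}(F)\big)\ge2-2\varepsilon-\sigma(F).$$

By (5), $\sigma(F)\le\varepsilon\,OPT$. Thus

$$OPT\ge\frac{2-2\varepsilon}{1+\varepsilon}\ge2-4\varepsilon.\qquad\Box$$

**Proof of Theorem 4:** Apply Proposition 3 with a constant $L\ge\max\{128,4/\varepsilon\}$, and then Proposition 1. $\Box$

## 5 The lower order term

Theorem 4 leaves open ratios that tend to 2 as the instance grows. For the even connector problem we now determine how fast they must do so.

Logarithms are to base 2. Quasi-polynomial time means time $2^{(\log s)^{O(1)}}$ on inputs of size $s$. We write $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{s^\gamma})$.

**Theorem 8** *Consider the even connector problem on $n$ points.*

*(i) For every $\alpha>0$ there are a polynomial algorithm with ratio $2-n^{-\alpha}$ and a quasi-polynomial algorithm with ratio $2-n^{-\alpha/\log\log n}$, for all sufficiently large $n$.*

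*(ii) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial algorithm has ratio $2-n^{-\eta(n)/\log\log n}$ with $\eta(n)\to0$.*

### 5.1 The lower bound

**Proof of Theorem 8(ii):** Suppose that such an algorithm runs in time $2^{(\log s)^a}$, with $a\ge1$. Fix $\gamma>0$. Given a label cover instance of size $M$, put $t=\lceil M^\gamma\rceil$ and apply Proposition 3 with $L=2^t$.

For an absolute constant $K\ge1$, the resulting instance has at most $2^{Kt\log M}$ points. Adding copies of a point to its own class does not change $OPT$. We may therefore assume that $\log n=\lceil Kt\log M\rceil$. Then $\log\log n\ge\gamma\log M$, and so

$$\frac{\log n}{\log\log n}\le\frac{(K+1)t}{\gamma}.$$

For large $M$ it follows that

$$n^{-\eta(n)/\log\log n}\ge2^{-|\eta(n)|(K+1)t/\gamma}>4\cdot2^{-t}=4/L.$$

Thus the algorithm returns a solution of cost less than $2-4/L$ exactly on yes-instances. The total time is $2^{O((M^\gamma\log M)^a)}$. Since $\gamma$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. $\Box$

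### 5.2 A matching algorithm

The algorithm exploits the obstacle that Section 4 had to overcome. Two efficient walks with the same ends either form a profitable closed walk or are almost interchangeable. So it is enough to store one walk for each pair of ends at each level of a recursion.

Assume $n\ge2$. Fix an integer $b\ge2$, and put

$$h=\lceil\log n/\log b\rceil,\qquad\theta=6^{-h}/30.$$

Let $g$ be a monotone submodular function on edge sets, with $g(\emptyset)=0$ and $g(F)\le c(F)$. We apply both $c$ and $g$ to walks; $c$ counts repeated edges and $g$ ignores repetitions. Write

$$g(A\mid B)=g(A\cup B)-g(B),\qquad d(A)=c(A)-g(A)\ge0.$$

Call a closed walk $C$ *profitable* if $c(C)<(2-\theta)g(C)$.

**Lemma 9** *There is a procedure, using $n^{O(b)}$ steps and evaluations of $g$, that finds a profitable closed walk whenever some closed walk $O$ with at most $n$ edges has $d(O)<3\theta c(O)$.*

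**Proof:** Let $W_0(u,v)$ be the edge $uv$, or the empty walk if $u=v$. For $j=1,\dots,h$, the *candidates* for $(j,u,v)$ are the concatenations

$$W_{j-1}(u_0,u_1)\,W_{j-1}(u_1,u_2)\cdots W_{j-1}(u_{b-1},u_b),\qquad u_0=u,\ u_b=v.$$

Let $W_j(u,v)$ be a candidate that minimizes $d$. For every candidate $Q$, the procedure tests the closed walk formed by $W_j(u,v)$ and the reverse of $Q$. It also tests every $W_h(u,u)$.

Suppose that $O$ exists but no tested walk is profitable. Pad $O$ with empty steps until it has $b^h$ steps. For each $j$, cut it into consecutive *pieces of level $j$*, each with $b^j$ steps. For a walk $W$ and a piece $I$, define

$$\operatorname{err}(W,I)=g(I\mid W)+\max\{0,\,c(W)-c(I)\}.$$

If $I$ has level $j$ and ends $u,v$, put $e_I=\operatorname{err}(W_j(u,v),I)$. At level 0 these errors vanish.

Fix a piece $I$ of level $j\ge1$ with ends $u,v$, and put $P=W_j(u,v)$. Let $Q$ be the candidate whose breakpoints are the ends of the $b$ subpieces of $I$. Let $e$ be the sum of the errors of these subpieces. Submodularity gives $\operatorname{err}(Q,I)\le e$, and hence

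$$c(Q)\le c(I)+e,\qquad d(Q)\le d(I)+e.\tag{6}$$

Put

$$\Delta=g(P\mid Q)+g(Q\mid P)=2g(P\cup Q)-g(P)-g(Q).$$

The closed walk formed by $P$ and $Q$ is not profitable, and $d(P)\le d(Q)$. Therefore

$$\Delta\le d(P)+d(Q)+\theta g(P\cup Q)\le2d(Q)+\theta\big(c(Q)+\Delta\big).$$

Using $\theta\le1/2$ and (6), we obtain

$$\Delta\le4d(Q)+2\theta c(Q)\le4d(I)+2\theta c(I)+5e.$$

Monotonicity and submodularity give $g(I\mid P)\le g(I\mid Q)+g(Q\mid P)$. Also,

$$c(P)=g(P)+d(P)\le g(Q)+g(P\mid Q)+d(Q)=c(Q)+g(P\mid Q).$$

Together these yield

$$e_I\le\operatorname{err}(Q,I)+\Delta\le6e+4d(I)+2\theta c(I).\tag{7}$$

Let $E_j$ be the total error at level $j$. Since $g$ is subadditive, the values $d(I)$ at any one level sum to at most $d(O)<3\theta c(O)$. Summing (7) gives $E_j\le6E_{j-1}+14\theta c(O)$. Hence

$$E_h\le3\cdot6^h\theta\,c(O)=c(O)/10.$$

The only piece of level $h$ is $O$ itself. The stored closed walk $P$ with the same ends therefore satisfies

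$$c(P)\le1.1\,c(O),\qquad g(P)\ge(0.9-3\theta)c(O)\ge0.8\,c(O).$$

The hypothesis on $O$ forces $c(O)>0$. So $P$ is profitable, a contradiction. $\Box$

**Proof of Theorem 8(i):** For a multiset $F$ of edges, let $\tau(F)$ be the least cost of additional edges that make $F$ a connector. This is a minimum spanning tree computation. Put $\tau=\tau(\emptyset)$, so that $\tau\le OPT$, and put $g_0(F)=\tau-\tau(F)$. If $\tau=0$, a doubled spanning tree is optimal, so assume $\tau>0$.

Clearly $g_0(F)\le c(F)$. Let $k_t(F)$ be the number of components formed on the classes by $F$ together with all edges of cost at most $t$. Kruskal's algorithm gives

$$g_0(F)=\int_0^\infty\big(k_t(\emptyset)-k_t(F)\big)\,dt.$$

For each $t$ the integrand is the rank function of a graphic matroid. So $g_0$ is monotone and submodular.

**Approximation algorithm for the even connector problem**

1. Start with $F=\emptyset$.
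2. Run the procedure of Lemma 9 with $g=g_0(\,\cdot\mid F)$. If it finds a profitable closed walk, add the walk to $F$ and repeat this step.
3. Return $F$ together with two copies of a cheapest set of edges that makes $F$ a connector.

Each added walk has positive gain, so it reduces the number of components on the classes. Thus there are at most $n$ iterations. The output is an even connector. Summing over the added walks gives $c(F)\le(2-\theta)g_0(F)$, so the output costs

$$c(F)+2\tau(F)\le2\tau-\theta g_0(F).$$

If $g_0(F)\ge\theta\tau$, this is at most $(2-\theta^2)OPT$.

Otherwise, decompose an optimal solution $H$ into cycles, allowing cycles of length two. The last call of the procedure failed, so each of these cycles $O$ has $g(O)\le(1-3\theta)c(O)$. Hence

$$(1-\theta)\tau<\tau-g_0(F)=g(H)\le(1-3\theta)OPT.$$

This gives $\tau\le(1-2\theta)OPT$, and the output costs at most $(2-4\theta)OPT$.

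In both cases the ratio is at most

$$2-\theta^2\le2-\frac{n^{-6/\log b}}{32400}.$$

The running time is $n^{O(b)}$ times a polynomial in the input size. Taking $b=2^{\lceil7/\alpha\rceil}$ gives the polynomial algorithm. Taking $b=\lceil(\log n)^{7/\alpha}\rceil$ gives the quasi-polynomial one. $\Box$

**Remark:** By Proposition 1, the lower bound in Theorem 8(ii) applies to any algorithm for all even signed parsimonious functions. The algorithm in Theorem 8(i) is proved only for the even connector problem.
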